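\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A proof of convergence to a constant for stochastic gradient descent in the training of exponentially wide ReLU networks for non-constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

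\begin{document}
\maketitle

\begin{abstract}
In this article we ask whether overparametrization makes stochastic gradient descent (SGD) converge to zero risk when the target function is itself a small ReLU network. We prove that it need not, even with unlimited time and data. For inputs distributed uniformly on a sphere in large even dimension $d$, we construct a target with $2d+6$ hidden neurons and polynomially bounded parameters with the following property. For every width between a fixed power of $d$ and $e^{\fc d}$, SGD for a network with one hidden layer, started from a standard random initialization and run with small Robbins--Monro learning rates, converges with high probability to a non-global local minimum that realizes a constant. At no time is its risk below that of the best constant. For suitable input distributions on the cube, and up to arbitrarily large polynomial widths, the same happens for the two-neuron target $\max\{x_1,x_2\}$. The cause is an exact cancellation: on an open set which contains the initialization with high probability, the risk equals that of a constant target plus a fixed number.
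\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about artificial neural networks (ANNs) is for which target functions stochastic gradient descent (SGD) drives the true risk to zero. Jentzen and Riekert \cite{JR} proved that it does so for constant targets. Their theorem holds for ReLU networks with one hidden layer of any width and for every input distribution on a cube; see \cite{HJPRS} for deep networks. The natural next class consists of targets that are themselves small ReLU networks. For these the risk can have non-global local minima \cite{SS}, and the common hope is that a much wider network avoids them.

Several results support this hope. Wide networks minimize the empirical risk on finite data sets \cite{DZPS}, and at infinite width limits of the gradient flow are globally optimal under suitable hypotheses \cite{CB}. For the true risk at finite width there are convergence results, e.g., for piecewise linear targets in one dimension with random restarts \cite{JRpl} and for a single target neuron with Gaussian inputs \cite{XD}. In the experiments of \cite{SS} a few extra neurons already make bad local minima rare.

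The negative results known to us are of three kinds. The first concerns the landscape or the dynamics near particular minima; see, e.g., \cite{SS,VBB,Loc}. The second bounds the training time from below. Most such bounds require perturbed gradients or statistical queries \cite{SVWX,Shamir,GGJKK}. Barzilai and Shamir \cite{BS} treat unmodified SGD and obtain, for instance, a lower bound of $\exp(d^{1/3})$ steps for a periodic target and the correlation loss. These bounds leave open what happens as time tends to infinity.

The third kind proves non-convergence from a random initialization. Inactive neurons lead to such results for very deep networks \cite{CJR} and for targets that cannot be represented exactly \cite{DJR}. Closest to the present work are Holzm\"uller and Steinwart \cite{HS} and Boursier and Flammarion \cite{BF}, who show that arbitrarily wide networks can end up performing linear regression. The former use zero initial biases and data on a line, and the latter use a small balanced initialization and three data points.

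In this work we prove non-convergence to zero risk for exactly representable targets and exponentially wide networks. The inputs are uniform on a sphere, the biases may be random, and no neuron is inactive. SGD does converge, but it converges as though the target were constant. We now describe the objects that appear in our results.

Let $d\in\N$ be the input dimension and $H\in\N$ the width. We write $\sigma(t)=\max\{t,0\}$ and $\hat x=(x,1)\in\R^{d+1}$ for $x\in\R^d$. A parameter vector $\theta=(w_1,\dots,w_H,v_1,\dots,v_H,c)$ consists of hidden neurons $w_i\in\R^{d+1}$, whose last coordinates are the biases, output weights $v_i\in\R$, and an output bias $c\in\R$. Its realization and the generalized gradient of the realization are
\begin{equation}\label{eq:net}
\cN^\theta(x)=c+\sum_{i=1}^H v_i\sigma(\ip{w_i,\hat x}),\qquad
J^\theta(x)=\Bigl(\bigl(v_i\one_{\{\ip{w_i,\hat x}>0\}}\hat x\bigr)_{i},\ \bigl(\sigma(\ip{w_i,\hat x})\bigr)_{i},\ 1\Bigr).
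\end{equation}
For an input distribution $\mu$ and a target $f$ the true risk is $\cL(\theta)=\int(\cN^\theta-f)^2\dd\mu$. Let $X^{n,j}$, $n\in\N_0$, $j\in\N$, be i.i.d.\ with law $\mu$ and independent of $\Theta_0$. The SGD process with learning rates $\gamma_n\ge0$ and batch sizes $M_n$ is
\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\Theta_n-\gamma_nG_n,\qquad
G_n=\frac2{M_n}\sum_{j=1}^{M_n}\bigl(\cN^{\Theta_n}(X^{n,j})-f(X^{n,j})\bigr)J^{\Theta_n}(X^{n,j}).
\end{equation}
This is the process studied in \cite{JR}. We also allow $M_n=\infty$, in which case the average is replaced by the integral with respect to $\mu$. This gives gradient descent (GD) for the true risk. The deterministic sequences $(\gamma_n)$ and $(M_n)$ are assumed to satisfy
\begin{equation}\label{eq:rates}
\sup_{n}\gamma_n\le\frac1{d^2H},\qquad \sum_{n=0}^\infty\gamma_n=\infty,\qquad \sum_{n=0}^\infty\frac{\gamma_n^2}{M_n}\le H^{-7/4}.
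\end{equation}
The order $1/H$ is also what the smallness condition in \cite{JR} requires for the initialization below. Condition \eqref{eq:rates} holds for GD with the constant learning rate $d^{-2}H^{-1}$. For every $\alpha\in(1/2,1]$ and all large $d$ it holds for $\gamma_n=d^{-2}H^{-1}(n+1)^{-\alpha}$ and batch size one.

Fix a non-degenerate centered normal or centered uniform distribution $\nu$ on $\R$. By the \emph{standard initialization} we mean the following. All coordinates of $\Theta_0$ are independent, the hidden weights multiplied by $\sqrt d$ have law $\nu$, and the output weights multiplied by $\sqrt H$ have law $\nu$. In each layer the biases are either zero or distributed like the weights of that layer. This covers the He and LeCun initializations and the default of {\sc PyTorch}.

Our targets satisfy $\int f\dd\mu=0$, so the best constant is zero and has risk $\int f^2\dd\mu$. We denote by $\cC$ the event that
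\begin{enumerate}[label=(\alph*)]
\item $\cL(\Theta_n)\ge\int f^2\dd\mu$ for all $n\in\N_0$, and
\item $\Theta_n$ converges to a local minimum point of $\cL$ whose realization is identically zero.
\end{enumerate}

\begin{theorem}\label{thm:sphere}
There are an absolute constant $\fp\in\N$ and constants $\fc,d_0>0$ depending only on $\nu$ such that the following holds. Let $d\ge d_0$ be even and let $\mu$ be the uniform distribution on $\{x\in\R^d\colon\norm x=\sqrt d\}$. Then there is a function $f\colon\R^d\to[-1,1]$ such that
\begin{enumerate}[label=(\roman*)]
\item $f$ is the realization of an ANN with $2d+6$ hidden neurons whose parameters are bounded by $2d^2$ in absolute value,
\item $\int f\dd\mu=0$ and $\int f^2\dd\mu\ge1-11/d$, and
\item for every width $H\in[d^\fp,e^{\fc d}]$ and all learning rates and batch sizes satisfying \eqref{eq:rates}, the SGD process with the standard initialization satisfies $\P(\cC)\ge1-2H^{-1/10}$.
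\end{enumerate}
\end{theorem}

Thus the minimal risk is $0$, while the risk of the SGD process stays at or above $1-11/d$ forever. If the input distribution is arbitrary, as in \cite{JR}, then the same phenomenon occurs for very simple prescribed targets.

\begin{theorem}\label{thm:cube}
Let $m,K\in\N$ and $F\in C([-1,1]^m,\R)$, and assume that
\begin{equation}\label{eq:nonalg}
\text{no polynomial $P\ne0$ satisfies $PF\ge0$ on $[-1,1]^m$.}
\end{equation}
Then there are $\varepsilon,d_0>0$ such that for every $d\ge d_0$ there is a probability measure $\mu$ on $[-1,1]^d$ for which the target $f(x)=F(x_1,\dots,x_m)$ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item $\int f\dd\mu=0$ and $\int f^2\dd\mu=\varepsilon$, and
\item for every width $H\in[d^\fp,d^K]$, with $\fp$ as in Theorem~\ref{thm:sphere}, and all learning rates and batch sizes satisfying \eqref{eq:rates}, the SGD process with the standard initialization satisfies $\P(\cC)\ge1-2H^{-1/10}$.
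\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:examples} below, condition \eqref{eq:nonalg} holds for the smooth function $x_2-\sin x_1$ and for $\max\{x_1,x_2\}$, which equals the two-neuron network $\sigma(x_1-x_2)+\sigma(x_2+1)-1$ on the cube. After subtraction of a suitable constant, it holds for every continuous piecewise affine function that has two adjacent pieces with linearly independent gradients. Note that $K$ is arbitrary and that $\varepsilon$ does not depend on $d$.

We have not tried to make $\fp$ small. Our theorems do not cover widths below $d^\fp$, constant learning rates with bounded batch sizes, deeper networks, or initializations such as Glorot's, in which the output weights are as large as the hidden weights.

Both theorems are deduced in Subsection~\ref{sub:random} from the abstract convergence result in Theorem~\ref{thm:abstract}. The starting point is that the measure of a spherical cap in an odd-dimensional space is a polynomial in its height. Because of this, finitely many linear conditions on $f$ make $f$ \emph{exactly} orthogonal to a large open cone of neurons. The geometric fact is classical and goes back to Archimedes in dimension three. Related parity phenomena appear in Huygens' principle and in the theory of zonoids \cite{NRZ}, and the connection between ReLU networks and Radon transforms is developed in \cite{OWSS}. The duality argument behind Theorem~\ref{thm:cube} and the example of the maximum come from the theory of polynomial threshold functions \cite{MP,Sherstov}.

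It then remains to show that no neuron ever leaves the cone. As in the literature on lazy training \cite{COB}, we compare SGD with a process whose hidden layer is frozen. Here the comparison has to hold for all time, and the initial output vector has a norm of the same order as a hidden neuron. We therefore prove that its effect is spread over many neurons. The last step of the proof uses the output-layer part of the Lyapunov identity from \cite{JR}.

\section{Non-constant target functions with the risk landscape of a constant}\label{sec:land}

In this section we construct the targets and input distributions of our main results. Lemma~\ref{lem:identity} shows that the risk reduces to that of a constant target wherever all neurons are blind in the sense of Setting~\ref{set:ann}. Proposition~\ref{prop:cone} provides open cones of blind neurons. Its hypotheses are met by choosing the target in Subsection~\ref{sub:target} and by choosing the distribution in Subsection~\ref{sub:distr}. Lemma~\ref{lem:lower} shows that neurons with separated directions are quantitatively linearly independent.

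\subsection{Description of the ANNs and of blind neurons}

\begin{setting}\label{set:ann}
Let $d,H\in\N$, let $\mu$ be a compactly supported probability measure on $\R^d$, and let $f$ be a bounded measurable function on its support. Let $\cN^\theta$, $J^\theta$, and $\cL$ be as in the introduction. We write $\norm\cdot$ and $\ip{\cdot,\cdot}$ for Euclidean norms and scalar products, and $\norm\cdot_\mu$ and $\ip{\cdot,\cdot}_\mu$ for those of $L^2(\mu)$. We call $w\in\R^{d+1}$ \emph{blind} if
\[
\int f(x)\one_{\{\ip{w,\hat x}>0\}}\,\hat x\,\mu(\mathrm dx)=0 .
\]
\end{setting}

\begin{lemma}\label{lem:identity}
Assume Setting~\ref{set:ann} and $\int f\dd\mu=0$, and let all hidden neurons of $\theta$ be blind. Then $\int fJ^\theta\dd\mu=0$ and $\cL(\theta)=\norm{\cN^\theta}_\mu^2+\norm f_\mu^2$.
\end{lemma}

\begin{proof}
Since $\sigma(\ip{w,\hat x})=\ip{w,\one_{\{\ip{w,\hat x}>0\}}\hat x}$, the function $f$ is orthogonal to every component of $J^\theta$. The function $\cN^\theta$ is a linear combination of these components.
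\end{proof}

\subsection{Open cones of blind neurons}

Let $D\ge3$ and let $\zeta$ be uniform on the unit sphere of $\R^D$. For every unit vector $\vartheta$ the random variable $\ip{\vartheta,\zeta}$ has the density
\begin{equation}\label{eq:density}
g_D(t)=c_D(1-t^2)^{(D-3)/2}\,\one_{[-1,1]}(t),\qquad\text{where}\quad\tfrac12\le c_D\le\sqrt D .
\end{equation}
The upper bound on $c_D$ holds because $(1-t^2)^{(D-3)/2}\ge(1-1/D)^{D/2}\ge1/2$ for $|t|\le D^{-1/2}$.

\begin{prop}\label{prop:cone}
Assume Setting~\ref{set:ann}. Let $D\ge3$ be odd, let $\zeta$ be uniform on the unit sphere of $\R^D$, and let $Z$ be an independent random vector in $\R^m$, where $m<d$. Let $A\in\R^{(d-m)\times D}$, let $\varrho\colon\R^m\to[0,\infty)$ be continuous, and assume that $\mu$ is the law of $X=(Z,\varrho(Z)A\zeta)$ and that $f(X)=F(Z)$ for a measurable function $F$. Let $S\subseteq\R^m$ be a nonempty compact set such that $\varrho>0$ on $S$ and $F(Z)=0$ on $\{Z\notin S\}$. Assume that
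\begin{enumerate}[label=(\roman*)]
\item $\E[F(Z)P(Z)]=0$ for all polynomials $P$ of degree at most $1$, and
\item $\E[\one_S(Z)F(Z)P(Z)\varrho(Z)^{1-2j}]=0$ for all $j\in\{0,\dots,\frac{D-1}2\}$ and all polynomials $P$ of degree at most $2j$.
\end{enumerate}
Then every element of the open cone
\[
O=\bigl\{(q,p,b)\in\R^m\times\R^{d-m}\times\R\colon\ |\ip{q,z}+b|<\varrho(z)\norm{A^\top p}\text{ for all }z\in S\bigr\}
\]
is blind.
\end{prop}

\begin{proof}
Let $Q(t)=\E[\sigma(t+\zeta_1)]$. On $(-1,1)$ we have $Q''=g_D$, which is a polynomial of degree $D-3$ because $D$ is odd. Moreover, $Q(t)-Q(-t)=t$. Hence there are real numbers $\alpha_j$ such that $Q(t)=t/2+\sum_{j=0}^{(D-1)/2}\alpha_jt^{2j}$ for $|t|<1$.

Let $w=(q,p,b)\in O$ and $z\in S$. Rotation invariance of $\zeta$ and homogeneity of $\sigma$ give
\[
\E\bigl[\sigma\bigl(\ip{q,z}+b+\varrho(z)\ip{A^\top p,\zeta}\bigr)\bigr]
=\frac{\ip{q,z}+b}2+\sum_{j=0}^{(D-1)/2}\alpha_j(\ip{q,z}+b)^{2j}\bigl(\varrho(z)\norm{A^\top p}\bigr)^{1-2j}.
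\]
By (i) and (ii), the function $w\mapsto\E[F(Z)\sigma(\ip{w,\hat X})]$ therefore vanishes on $O$. For $w\in O$ we have $A^\top p\ne0$, so that $\ip{w,\hat X}\ne0$ almost surely on $\{Z\in S\}$. By dominated convergence this function has the gradient $\E[F(Z)\one_{\{\ip{w,\hat X}>0\}}\hat X]$ at $w$. As $O$ is open, the gradient is zero.
\end{proof}

\subsection{Construction of a target function for the uniform distribution on the sphere}\label{sub:target}

We use the theorem of Hobby and Rice \cite{HR}: for any $k$ integrable functions on a compact interval there is a piecewise constant function with values in $\{-1,1\}$ and at most $k$ sign changes which is orthogonal to all of them.

\begin{prop}\label{prop:target}
Let $d\ge4$ be even and let $\mu$ be the uniform distribution on the sphere of radius $\sqrt d$ in $\R^d$. Then there is $f\colon\R^d\to[-1,1]$ which satisfies items (i) and (ii) of Theorem~\ref{thm:sphere} and for which every $(q,p,b)\in\R\times\R^{d-1}\times\R$ with
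\begin{equation}\label{eq:cone}
|q|+2|b|/\sqrt d<\sqrt3\,\norm p
\end{equation}
is blind.
\end{prop}

\begin{proof}
The measure $\mu$ has the form required in Proposition~\ref{prop:cone} with $m=1$, $D=d-1$, $A$ the identity, and $\varrho(z)=\sigma(d-z^2)^{1/2}$. By \eqref{eq:density} the density of $Z$ is proportional to $\varrho^{d-3}$ and is at most $1$. Let $S=[-\sqrt d/2,\sqrt d/2]$ and $I=[-\sqrt d/3,\sqrt d/3]$, and let $\chi$ be the density of the uniform distribution on the centered interval of length $d^{-2}$. Consider the $d+1$ functions
\begin{equation}\label{eq:moments}
1,\ z,\ \dots,\ z^{d-2},\qquad \varrho(z)^{d-3},\qquad z\varrho(z)^{d-3}.
\end{equation}
Apply the theorem of Hobby and Rice on $I$ to their convolutions with $\chi$, and extend the resulting function $h$ by zero outside $I$. Put $F=h*\chi$ and $f(x)=F(x_1)$. Then $|F|\le1$, $F$ vanishes outside $S$, and by Fubini's theorem $F$ is orthogonal to the functions \eqref{eq:moments} with respect to Lebesgue measure.

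Orthogonality to the last two functions is hypothesis (i) of Proposition~\ref{prop:cone}, and in particular $\int f\dd\mu=0$. If $\deg P\le2j\le d-2$, then on $S$ the function
\[
P(z)\varrho(z)^{1-2j}\varrho(z)^{d-3}=P(z)(d-z^2)^{(d-2-2j)/2}
\]
is a polynomial of degree at most $d-2$. This gives hypothesis (ii). Since $|z|\le\sqrt d/2$ and $\varrho(z)\ge\sqrt{3d}/2$ on $S$, condition \eqref{eq:cone} implies $(q,p,b)\in O$.

The function $h$ has at most $d+3$ jumps, each of absolute size at most $2$. A jump of size $a$ at $z_0$ contributes
\[
ad^2\bigl[\sigma(z-z_0+\tfrac12d^{-2})-\sigma(z-z_0-\tfrac12d^{-2})\bigr]
\]
to $F(z)$, which proves item (i) of Theorem~\ref{thm:sphere}. Finally, $|F|=1$ on $I$ outside a set of length at most $(d+3)d^{-2}$, and $\P(Z\notin I)\le9/d$ because $\E[Z^2]=1$. Hence $\int f^2\dd\mu\ge1-11/d$.
\end{proof}

For $b=0$, condition \eqref{eq:cone} says that the neuron makes an angle of more than $30$ degrees with the first coordinate axis. It involves neither the scale of the neuron nor its output weight.

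\subsection{Construction of input distributions for prescribed target functions}\label{sub:distr}

\begin{lemma}\label{lem:dual}
Let $F\colon[-1,1]^m\to\R$ satisfy \eqref{eq:nonalg} and let $k\in\N$. Then there is a finitely supported probability measure $\pi$ on $\{F\ne0\}$ such that $\int FP\dd\pi=0$ for all polynomials $P$ of degree at most $k$.
\end{lemma}

\begin{proof}
Let $\mathbf m(z)$ be the vector of all monomials of degree at most $k$. The claim is that $0$ belongs to the convex hull of $\{F(z)\mathbf m(z)\colon F(z)\ne0\}$, a set which is nonempty by \eqref{eq:nonalg}. If not, the finite-dimensional separation theorem gives $a\ne0$ with $F(z)\ip{a,\mathbf m(z)}\ge0$ for all $z$. This contradicts \eqref{eq:nonalg}.
\end{proof}

\begin{prop}\label{prop:examples}
Condition \eqref{eq:nonalg} holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item near an interior point of the cube, $F$ or $-F$ is the maximum of two affine functions which vanish at that point and have linearly independent gradients;
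\item $m=2$ and $F(z)=z_2-\sin z_1$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $P\ne0$ and $PF\ge0$. In case (i) we may assume, after an affine change of variables and a change of sign, that $F(z)=\max\{z_1,z_2\}$ near $0$. Write $P=z_1^jP_1$, where $P_1$ does not vanish identically on $\{z_1=0\}$. Arbitrarily close to $0$, this hyperplane contains points with $P_1\ne0$ and $z_2<0$, and also points with $P_1\ne0$ and $z_2>0$. Near a point of the first kind $F=z_1$, so $j$ is odd. Near a point of the second kind $F>0$, so $j$ is even. This is a contradiction.

In case (ii), $P$ vanishes on the graph of the sine over $[-1,1]$. This is impossible since the sine is transcendental.
\end{proof}

\subsection{Lower estimates for realization functions}

\begin{lemma}\label{lem:lower}
Let $15\le D\le d$ and $H\le d^{D/4}$, and let $\zeta$ be uniform on the unit sphere of $\R^D$. Let $\vartheta_1,\dots,\vartheta_H\in\R^D$ be unit vectors with $1-\ip{\vartheta_i,\vartheta_l}^2\ge1/d$ for $i\ne l$. Let $\beta_1,\dots,\beta_H\in\R$ satisfy $g_D(t-\beta_i)\ge1/d$ for all $|t|\le1/d$. Then for all $v\in\R^H$ and $c\in\R$ we have
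\begin{equation}\label{eq:lower}
\E\Bigl[\Bigl(c+\sum_{i=1}^Hv_i\sigma(\ip{\vartheta_i,\zeta}+\beta_i)\Bigr)^2\Bigr]\ge\frac{\norm v^2}{128\,d^{20}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_j$, $j\in\N_0$, be the orthogonal polynomials for the weight $g_D$, normalized by $P_j(1)=1$. We use three standard facts \cite[Chapter 2]{AH}. The function $P_j(\ip{\vartheta,\cdot})$ is a spherical harmonic of degree $j$. After normalization in $L^2$, two such functions of degree $j$ with poles $\vartheta$ and $\vartheta'$ have scalar product $P_j(\ip{\vartheta,\vartheta'})$. Finally,
\[
P_j(t)=\int_{-1}^1\bigl(t+\mathrm is\sqrt{1-t^2}\bigr)^jg_{D-1}(s)\dd s .
\]
We have $|t+\mathrm is\sqrt{1-t^2}|^2=1-(1-t^2)(1-s^2)$. Let $k=2d^4$, $j\ge k$, and $1-t^2\ge1/d$. Splitting the integral according to whether $1-s^2\le1/d$ yields
\[
|P_j(t)|\le2\sqrt d\,d^{-(D-4)/2}+e^{-d^2}\le3d^{(5-D)/2}\le\frac1{2H}.
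\]
For $j\ge k$ all eigenvalues of the matrix $(P_j(\ip{\vartheta_i,\vartheta_l}))_{i,l}$ are therefore at least $1/2$. We expand in spherical harmonics and keep only the degrees $j\ge k$. This bounds the left-hand side of \eqref{eq:lower} from below by $\frac12\sum_iv_i^2E_i$, where
\[
E_i=\min_{\deg P<k}\int(\sigma(t)-P(t))^2g_D(t-\beta_i)\dd t\ \ge\ d^{-4}\min_{\deg P<k}\int_{-1}^1(\sigma(t)-P(t))^2\dd t .
\]
The inequality follows by restricting to $|t|\le1/d$ and rescaling.

The classical Legendre polynomial $L_k$ of even degree $k$ satisfies
\[
\int_{-1}^1L_k^2\dd t=\frac2{2k+1},\qquad\int_0^1tL_k(t)\dd t=\frac{-L_k(0)}{(k-1)(k+2)},\qquad|L_k(0)|=2^{-k}\binom k{k/2}\ge\frac1{\sqrt{2k}} .
\]
Testing $\sigma-P$ against $L_k$ shows that the last minimum is at least $\frac12(k-1)^{-2}(k+2)^{-2}\ge\frac14k^{-4}$. Thus $E_i\ge d^{-20}/64$.
\end{proof}

\section{Convergence of SGD processes to a constant}\label{sec:sgd}

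In this section we prove in Theorem~\ref{thm:abstract} that an SGD process which starts with blind and linearly independent neurons converges to a constant with high probability. Lemma~\ref{lem:frozen} shows that GD with a frozen hidden layer spreads its effect over many neurons. Lemmas~\ref{lem:drift} and~\ref{lem:second} show that the squared distance between this process and the SGD process is a Lyapunov function up to summable errors. In Subsection~\ref{sub:random} we use Section~\ref{sec:land} to verify the assumptions for random hidden layers.

\subsection{Description of the SGD process with a given initial hidden layer}

\begin{setting}\label{set:sgd}
Assume Setting~\ref{set:ann}. Let $\kappa\ge1$, $\Lambda\ge d$, and $\omega=(\omega_1,\dots,\omega_H)\in(\R^{d+1})^H$. Define $T\colon\R^{H+1}\to L^2(\mu)$ by $Tu=\cN^{(\omega,u)}$. Assume that
\begin{enumerate}[label=(A\arabic*)]
\item $|f(x)|\le\kappa$ and $\norm{\hat x}\le\kappa\sqrt d$ for $\mu$-almost all $x$, and $\norm{\omega_i}\le\kappa$ for all $i$,
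\item $\mu(\{x\colon|\ip{\omega_i,\hat x}|\le t\})\le\Lambda t$ for all $i$ and all $t\ge0$,
\item $\norm v\le\Lambda\norm{T(v,c)}_\mu$ for all $v\in\R^H$ and $c\in\R$, and
\item $\int f\dd\mu=0$, and every $w$ with $\min_i\norm{w-\omega_i}<1/\Lambda$ is blind.
\end{enumerate}
Let $U_0$ be a random vector in $\R^{H+1}$ with independent centered coordinates whose fourth moments are at most $\kappa H^{-2}$. Let $\Theta_n=(W_n,U_n)$ be the process \eqref{eq:sgd} with $\Theta_0=(\omega,U_0)$, where $W_n$ is the hidden layer and $U_n=(v_n,c_n)$ is the output layer, and assume \eqref{eq:rates}. Let $\cF_n$ be generated by $U_0$ and the $X^{k,j}$ with $k<n$.
\end{setting}

In Subsections~\ref{sub:frozen}--\ref{sub:conv} the letter $C$ denotes constants that depend only on $\kappa$, and $a\lesssim b$ means that $a\le\Lambda^qb$ for an absolute constant $q$. There we assume that
\begin{equation}\label{eq:large}
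d\ge d_1\qquad\text{and}\qquad H\ge\Lambda^{\fp_1},
\end{equation}
where $d_1$ depends only on $\kappa$ and $\fp_1$ is absolute. Both are enlarged finitely many times in the proofs. In particular, $C\lesssim1$ and $\norm{\hat x}\le\Lambda$ for $\mu$-almost all $x$. For a tuple $y=(y_1,\dots,y_H)$ of numbers or vectors we write $\norm y_4=(\sum_i\norm{y_i}^4)^{1/4}$.

\subsection{Upper estimates for GD processes with a frozen hidden layer}\label{sub:frozen}

By (A1) we have $\norm T^2\le\operatorname{tr}(T^*T)\le CdH$, so that $2\gamma_n\norm T^2\le1$. Define
\[
\Pi_n=\prod_{k<n}(I-2\gamma_kT^*T),\qquad\bar U_n=(\bar v_n,\bar c_n)=\Pi_nU_0,\qquad\bar N_n=T\bar U_n .
\]
This is GD for the target zero in which only the output layer is trained. We also put
\[
r_n=\norm{\bar N_n}_\mu,\qquad
\psi_{n,i}=\int\bar N_n(x)\one_{\{\ip{\omega_i,\hat x}>0\}}\hat x\,\mu(\mathrm dx),\qquad
a_n=\norm{\bar v_n}_4+\norm{\psi_n}_4 .
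\]

\begin{lemma}\label{lem:frozen}
Assume Setting~\ref{set:sgd} and \eqref{eq:large}. Then
\begin{enumerate}[label=(\roman*)]
\item $\norm{\bar U_n}\le\norm{U_0}$ and $r_n\le r_0$ for all $n$, and $\sum_n\gamma_nr_n^2\le\norm{U_0}^2$,
\item $\E[\norm{U_0}^4]+\E[r_0^2]\lesssim1$, and
\item $\sum_n\gamma_n\E[a_n^2]\lesssim H^{-1/2}\ln H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $I-2\gamma_kT^*T$ are symmetric, have spectrum in $[0,1]$, and commute with $T^*T$. Moreover,
\[
\norm{\bar U_{n+1}}^2\le\norm{\bar U_n}^2-4\gamma_nr_n^2+4\gamma_n^2\norm T^2r_n^2\le\norm{\bar U_n}^2-2\gamma_nr_n^2 .
\]
This proves (i). For (ii), note that $\E[\norm{U_0}^4]\le(H+1)^2\kappa H^{-2}$ and $\E[r_0^2]\le\sqrt\kappa H^{-1}\operatorname{tr}(T^*T)$.

By (A3) and (A1), each scalar coordinate of $\bar v_n$ and of $\psi_n$ equals $\ell(\bar U_n)$ for a deterministic linear functional $\ell$ with $|\ell(u)|\le\Lambda\norm{Tu}_\mu$. It is thus of the form $\ip{y,U_0}$ with $\norm y\le\Lambda\norm{T\Pi_n}$. Independence gives $\E[\ip{y,U_0}^4]\le3\kappa H^{-2}\norm y^4$. Summing over the coordinates, we obtain $\E[a_n^4]\lesssim H^{-1}\norm{T\Pi_n}^4$, and hence
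\begin{equation}\label{eq:an}
\E[a_n^2]\lesssim H^{-1/2}\norm{T\Pi_n}^2 .
\end{equation}
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $T^*T$. For $u=(v,c)$ we have $\norm v\le\Lambda\norm{Tu}_\mu$ and $|c|\le\norm{Tu}_\mu+\norm T\norm v$. So $1/\lambda_-\lesssim H$ and $\lambda_+\lesssim H$, which gives $\lambda_+/\lambda_-\le H^3$. Let $t_n=\sum_{k<n}\gamma_k$. Since $2\gamma_n\lambda_+\le1$, for all $t\in(t_n,t_{n+1}]$ we have
\[
\norm{T\Pi_n}^2\le\max_{\lambda\in[\lambda_-,\lambda_+]}\lambda e^{-2\lambda t_n}\le e\max_{\lambda\in[\lambda_-,\lambda_+]}\lambda e^{-2\lambda t}\le e\min\{\lambda_+,\,t^{-1}e^{-\lambda_-t}\}.
\]
We integrate over $t\in(0,\infty)$, splitting at $1/\lambda_+$ and $1/\lambda_-$, and find $\sum_n\gamma_n\norm{T\Pi_n}^2\le e(2+3\ln H)$. Together with \eqref{eq:an} this proves (iii).
\end{proof}

\subsection{Lyapunov type estimates for the distance between the two processes}\label{sub:lyap}

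Let $\delta=H^{-1/4}$, so that $\delta<1/\Lambda$, and put
\[
Y_n=\Theta_n-(\omega,\bar U_n),\qquad N_n=\cN^{\Theta_n},\qquad s_n=\norm{N_n-\bar N_n}_\mu .
\]
Define a stopping time by $\tau=0$ if $\norm{U_0}^2>H$, and by $\tau=\inf\{n\colon\norm{Y_n}>\delta\}$ otherwise. On $\{n<\tau\}$ all hidden neurons of $\Theta_n$ are blind by (A4). Lemma~\ref{lem:identity} then shows that $\E[G_n\mid\cF_n]=\Gamma_n$, where
\[
\Gamma_n=2\int N_nJ^{\Theta_n}\dd\mu .
\]
With $\bar\Gamma_n=(0,2T^*\bar N_n)$ we have $Y_0=0$ and $Y_{n+1}=Y_n-\gamma_n(G_n-\bar\Gamma_n)$.

\begin{lemma}\label{lem:drift}
Assume Setting~\ref{set:sgd} and \eqref{eq:large}. Then on $\{n<\tau\}$ we have $\norm{v_n}\lesssim s_n+r_n$ and
\[
\bigl|\ip{Y_n,\Gamma_n-\bar\Gamma_n}-2s_n^2\bigr|\lesssim\delta^{1/2}\bigl(s_n^2+a_n^2+\delta^2r_n^2\bigr).
\]
\end{lemma}

\begin{proof}
We drop the index $n$ and write $W=(w_1,\dots,w_H)$, $\Delta_i=w_i-\omega_i$, and $e=v-\bar v$. Then $\sum_i\norm{\Delta_i}^2\le\delta^2$. Define functions of $x$ by
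\[
h_i=\sigma(\ip{w_i,\hat x})-\sigma(\ip{\omega_i,\hat x}),\qquad
\ell_i=\one_{\{\ip{w_i,\hat x}>0\}}\ip{\Delta_i,\hat x},\qquad
\bar\ell_i=\one_{\{\ip{\omega_i,\hat x}>0\}}\ip{\Delta_i,\hat x}.
\]
All three are bounded by $\Lambda\norm{\Delta_i}$ in absolute value, and they coincide where $|\ip{\omega_i,\hat x}|>\Lambda\norm{\Delta_i}$. By (A2),
\begin{equation}\label{eq:kink}
\norm{h_i-\bar\ell_i}_\mu+\norm{\ell_i-\bar\ell_i}_\mu\lesssim\norm{\Delta_i}^{3/2}.
\end{equation}
Next we have
\begin{equation}\label{eq:diff}
N-\bar N=T(U-\bar U)+\textstyle\sum_iv_ih_i .
\end{equation}
This and (A3) give $\norm e\le\Lambda s+\Lambda^2\delta\norm v$ and $\norm v\le\norm e+\Lambda r$. As $\Lambda^2\delta\le1/2$, it follows that $\norm e\lesssim s+\delta r$. Hence $\norm v\lesssim s+r$ and
\begin{equation}\label{eq:e}
\norm e+\norm v_4\le2\norm e+\norm{\bar v}_4\lesssim s+a+\delta r .
\end{equation}

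By \eqref{eq:net} we have $\ip{Y,J^\Theta}=T(U-\bar U)+\sum_i(e_ih_i+v_i\ell_i)$. Using \eqref{eq:diff} in the second step, we obtain
\begin{align*}
\tfrac12\ip{Y,\Gamma-\bar\Gamma}
&=\ip{N-\bar N,T(U-\bar U)}_\mu+\bigl\langle N,\textstyle\sum_i(e_ih_i+v_i\ell_i)\bigr\rangle_\mu\\
&=s^2+\bigl\langle N-\bar N,\textstyle\sum_i\bigl(e_ih_i+v_i(\ell_i-h_i)\bigr)\bigr\rangle_\mu
+\bigl\langle\bar N,\textstyle\sum_i(e_ih_i+v_i\ell_i)\bigr\rangle_\mu .
\end{align*}
Call the last two terms $I_1$ and $I_2$. H\"older's inequality gives $\sum_i|y_i|\norm{\Delta_i}^{3/2}\le\norm y_4\delta^{3/2}$ for all $y\in\R^H$. With \eqref{eq:kink} this shows that
\[
|I_1|\lesssim s\bigl(\delta\norm e+\delta^{3/2}\norm v_4\bigr).
\]
In $I_2$ we replace $h_i$ and $\ell_i$ by $\bar\ell_i$ and use that $\ip{\bar N,\bar\ell_i}_\mu=\ip{\psi_i,\Delta_i}$. Then \eqref{eq:kink} and H\"older's inequality with exponents $4$, $4$, $2$ give
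\[
|I_2|\lesssim(\norm e_4+\norm v_4)\bigl(\delta\norm\psi_4+\delta^{3/2}r\bigr).
\]
Since $\norm e_4\le\norm e$ and $\delta\le1$, inequality \eqref{eq:e} yields $|I_1|+|I_2|\lesssim\delta^{1/2}(s+a+\delta r)^2$.
\end{proof}

\begin{lemma}\label{lem:second}
Assume Setting~\ref{set:sgd} and \eqref{eq:large}. Then on $\{n<\tau\}$ we have
\begin{enumerate}[label=(\roman*)]
\item $\norm{\Gamma_n}^2\le CdH(s_n^2+r_n^2)$,
\item $\E[\norm{G_n-\Gamma_n}^2\mid\cF_n]\le CdH(s_n^2+r_n^2+1)/M_n$, and
\item $\norm{\Gamma_n-\bar\Gamma_n}^2\le CdHs_n^2+Cd(1+\norm{U_0}^2)r_n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{n<\tau\}$ we have $\norm{v_n}\le\norm{U_0}+1\le2\sqrt H$, and all hidden neurons have norm at most $\kappa+1$. Hence $\norm{J^{\Theta_n}(x)}^2\le CdH$ for $\mu$-almost all $x$. Since $\norm{N_n}_\mu\le s_n+r_n$, $|f|\le\kappa$, and the samples are independent, (i) and (ii) follow.

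For (iii) let $\bar J(x)=(0,(\sigma(\ip{\omega_i,\hat x}))_i,1)$. Then
\[
\Gamma_n-\bar\Gamma_n=2\int(N_n-\bar N_n)J^{\Theta_n}\dd\mu+2\int\bar N_n(J^{\Theta_n}-\bar J)\dd\mu ,
\]
and $\norm{J^{\Theta_n}(x)-\bar J(x)}^2\le\kappa^2d(\norm{v_n}^2+\delta^2)\le Cd(1+\norm{U_0}^2)$.
\end{proof}\subsection{Convergence analysis for SGD processes with a given initial hidden layer}\label{sub:conv}

We use the following form of the Robbins--Siegmund theorem \cite{RS}. If $V_n,B_n\ge0$ are adapted, $\E[V_{n+1}\mid\cF_n]\le V_n+B_n$, and $\sum_nB_n<\infty$ almost surely, then $V_n$ converges almost surely.

\begin{theorem}\label{thm:abstract}
There is an absolute constant $\fp_1\in\N$, and for every $\kappa\ge1$ there is $d_1\in\N$, such that in Setting~\ref{set:sgd} the conditions $d\ge d_1$ and $H\ge\Lambda^{\fp_1}$ imply $\P(\cC)\ge1-H^{-1/10}$.
\end{theorem}

\begin{proof}
We first show that $\P(\tau<\infty)\le H^{-1/10}$. On $\{n<\tau\}$ we have
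\begin{align*}
\E[\norm{Y_{n+1}}^2\mid\cF_n]={}&\norm{Y_n}^2-2\gamma_n\ip{Y_n,\Gamma_n-\bar\Gamma_n}\\
&+\gamma_n^2\norm{\Gamma_n-\bar\Gamma_n}^2+\gamma_n^2\,\E[\norm{G_n-\Gamma_n}^2\mid\cF_n].
\end{align*}
We insert Lemmas~\ref{lem:drift} and~\ref{lem:second} and use $\gamma_n\le d^{-2}H^{-1}$. The total coefficient of $\gamma_ns_n^2$ is at most $-4+\Lambda^q\delta^{1/2}+C/d$ for an absolute $q$, and this is at most $-1$ by \eqref{eq:large}. Thus on $\{n<\tau\}$
\begin{equation}\label{eq:super}
\E[\norm{Y_{n+1}}^2\mid\cF_n]\le\norm{Y_n}^2-\gamma_ns_n^2+B_n,
\end{equation}
where the $B_n\ge0$ are $\cF_0$-measurable and satisfy
\[
B_n\lesssim\gamma_n\delta^{1/2}(a_n^2+\delta^2r_n^2)+\frac{1+\norm{U_0}^2}H\,\gamma_nr_n^2+\frac{H\gamma_n^2}{M_n}(1+r_0^2).
\]
Lemma~\ref{lem:frozen}, condition \eqref{eq:rates}, and $\delta^2=H^{-1/2}$ show that
\[
\sum_n\E[B_n]\lesssim\delta^{1/2}(H^{-1/2}\ln H+\delta^2)+H^{-1}+H^{-3/4}\lesssim\delta^2H^{-1/8}\ln H .
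\]
Summing \eqref{eq:super} gives, for all $n$,
\begin{equation}\label{eq:sum}
\E[\norm{Y_{n\wedge\tau}}^2]+\E\Bigl[\sum_{k<n\wedge\tau}\gamma_ks_k^2\Bigr]\lesssim\delta^2H^{-1/8}\ln H .
\end{equation}
On $\{0<\tau\le n\}$ we have $\norm{Y_{n\wedge\tau}}>\delta$, and $\P(\tau=0)\le H^{-2}\E[\norm{U_0}^4]$. Hence $\P(\tau<\infty)\lesssim H^{-1/8}\ln H$. By \eqref{eq:large} it follows that $\P(\tau<\infty)\le H^{-1/10}$.

It remains to show that $\cC$ holds almost surely on $\{\tau=\infty\}$. Property (a) of $\cC$ follows from Lemma~\ref{lem:identity}. For property (b), let $Q_n=\one_{\{n<\tau\}}(s_n^2+r_n^2)$. By \eqref{eq:sum} and Lemma~\ref{lem:frozen} we have $\sum_n\gamma_n\E[Q_n]<\infty$. Lemma~\ref{lem:second} and \eqref{eq:rates} then imply
\begin{equation}\label{eq:noise}
\sum_n\gamma_n^2\,\E\bigl[\one_{\{n<\tau\}}\norm{G_n}^2\bigr]<\infty .
\end{equation}
The martingale $\sum_{k<n\wedge\tau}\gamma_k(G_k-\Gamma_k)$ is therefore bounded in $L^2$ and converges almost surely. On $\{n<\tau\}$ the hidden-layer part of $\Gamma_n$ has norm at most $2\Lambda\norm{v_n}\norm{N_n}_\mu\lesssim Q_n$, by Lemma~\ref{lem:drift}. Consequently $W_n$ converges almost surely on $\{\tau=\infty\}$, and its limit satisfies $\norm{W_\infty-\omega}\le\delta$.

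The realization is linear in the output layer. So the scalar product of $U_n$ with the output-layer part of $\Gamma_n$ equals $2\norm{N_n}_\mu^2\ge0$, and
\[
\E[\norm{U_{(n+1)\wedge\tau}}^2\mid\cF_n]\le\norm{U_{n\wedge\tau}}^2+\gamma_n^2\one_{\{n<\tau\}}\E[\norm{G_n}^2\mid\cF_n].
\]
By \eqref{eq:noise} and the Robbins--Siegmund theorem, $\norm{U_{n\wedge\tau}}$ converges almost surely. Since $\sum_n\gamma_n=\infty$, almost surely $Q_n\to0$ along a subsequence. On $\{\tau=\infty\}$ we have $v_n\to0$ and $\norm{N_n}_\mu\to0$ along this subsequence. As $W_n$ is bounded, $c_n\to0$ along it as well. The limit of $\norm{U_n}$ is thus zero, and $\Theta_n\to(W_\infty,0)$.

The realization of this limit is zero. Because $\delta<1/\Lambda$, condition (A4) and Lemma~\ref{lem:identity} give $\cL(\theta)=\norm{\cN^\theta}_\mu^2+\norm f_\mu^2$ for all $\theta$ near $(W_\infty,0)$. So the limit is a local minimum point.
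\end{proof}

\subsection{Convergence analysis for SGD processes with the standard initialization}\label{sub:random}

Let $\varsigma^2$ be the variance of $\nu$, and let $\Lambda=d^{11}$ and $\fp=11\fp_1$. The initial hidden layer $\omega$ is independent of the output layer and of the data. The initial output layer meets the requirements of Setting~\ref{set:sgd} once $\kappa\ge\int t^4\,\nu(\mathrm dt)$. We apply Theorem~\ref{thm:abstract} conditionally on $\omega$. To obtain $\P(\cC)\ge1-2H^{-1/10}$, it thus suffices to prove that (A1)--(A4) hold with probability at least $1-1/H$, for some $\kappa$ that depends neither on $d$ nor on $H$. Throughout, $d$ is taken sufficiently large.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $f$ be the function from Proposition~\ref{prop:target}. It remains to prove item (iii). Write $\omega_i=(y_i,b_i)$ with $y_i=(q_i,p_i)\in\R\times\R^{d-1}$, and let $\vartheta_i=y_i/\norm{y_i}$. We use the inequalities of Bernstein and Hoeffding for sub-Gaussian coordinates \cite[Chapters 2 and 3]{V}, the latter also conditionally on $\vartheta_l$. They give $c_1>0$, depending only on $\nu$, such that each of the conditions
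\[
\varsigma/2\le\norm{y_i}\le2\varsigma,\qquad|q_i|\le\varsigma/4,\qquad|b_i|\le\varsigma,\qquad|\ip{y_i,\vartheta_l}|\le\varsigma/4\quad(l\ne i)
\]
fails with probability at most $2e^{-c_1d}$. Let $\fc=c_1/4$ and $H\le e^{\fc d}$. Then all these conditions hold with probability at least $1-8H^2e^{-c_1d}\ge1-1/H$. We work on this event, on which (A1) is clear.

For $x=\sqrt d\,\zeta$ we have
\[
\ip{\omega_i,\hat x}=\sqrt d\,\norm{y_i}(\ip{\vartheta_i,\zeta}+\beta_i)\qquad\text{with}\quad|\beta_i|\le2/\sqrt d .
\]
By \eqref{eq:density} this random variable has density at most $2/\varsigma$, which gives (A2). For $|t|\le3/\sqrt d$ we have $g_d(t)\ge\frac12(1-9/d)^{d/2}\ge1/d$. Furthermore, $|\ip{\vartheta_i,\vartheta_l}|\le1/2$ for $i\ne l$, $H\le d^{d/4}$, and $\sqrt d\,\norm{y_i}\ge1$. Lemma~\ref{lem:lower} with $D=d$ therefore gives (A3).

Finally, $\sqrt3\norm{p_i}\ge3\varsigma/4$, while $|q_i|+2|b_i|/\sqrt d\le\varsigma/2$. Hence \eqref{eq:cone} holds at every point within distance $1/\Lambda$ of $\omega_i$. This is (A4).
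\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $D=16K+17$, let $\pi$ be the measure from Lemma~\ref{lem:dual} for the degree $D-1$, and let $\varepsilon=\int F^2\dd\pi>0$. Put $k=\lfloor(d-m)/D\rfloor$. Let $A\in\R^{(d-m)\times D}$ be the matrix that repeats each coordinate of a vector $k$ times and fills the remaining coordinates with zeros. Let $\mu$ be the law of $(Z,A\zeta)$, where $Z$ has law $\pi$ and $\zeta$ is independent of $Z$ and uniform on the unit sphere of $\R^D$. Then $\mu$ is supported in $[-1,1]^d$ and item (i) holds. Proposition~\ref{prop:cone} applies with $\varrho=1$ and $S=[-1,1]^m$. Below, $C'$ denotes constants that do not depend on $d$ or $H$.

Write $\omega_i=(q_i,p_i,b_i)\in\R^m\times\R^{d-m}\times\R$, and let $y_i=A^\top p_i$ and $\vartheta_i=y_i/\norm{y_i}$. Consider the event that, for all $i$ and all $l\ne i$,
\begin{equation}\label{eq:event}
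\begin{gathered}
\norm{\omega_i}\le2\varsigma,\qquad\norm{(q_i,b_i)}\le d^{-1/4},\qquad\norm{y_i}\le d^{1/8},\\
\norm{y_i}\ge d^{-1/8},\qquad1-\ip{\vartheta_i,\vartheta_l}^2\ge1/d .
\end{gathered}
\end{equation}
By sub-Gaussian concentration, each condition in the first line fails with a probability that decays faster than every power of $d$.

The coordinates of $y_i$ are independent and have variance $\varsigma^2k/d\ge\varsigma^2/(2D)$. They are log-concave, being sums of independent log-concave variables. A log-concave density on $\R$ with variance one is bounded by one \cite[Lemma 5.5]{LV}. So the density of $y_i$ is bounded by $C'$, and $\P(\norm{y_i}<d^{-1/8})\le C'd^{-D/8}$.

If $\norm{y_i}\le d^{1/8}$ and $1-\ip{\vartheta_i,\vartheta_l}^2<1/d$, then $y_i$ lies in a cylinder with axis $\R\vartheta_l$, length $2d^{1/8}$, and radius $d^{-3/8}$. Given $\vartheta_l$, this has probability at most $C'd^{(4-3D)/8}$. For $H\le d^K$ a union bound now shows that \eqref{eq:event} has probability at least $1-C'd^{-K-2}\ge1-1/H$.

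On this event (A1) is clear. For $x=(z,A\zeta)$ with $z\in S$ we have
\[
\ip{\omega_i,\hat x}=\norm{y_i}(\ip{\vartheta_i,\zeta}+\beta_i(z))\qquad\text{with}\quad|\beta_i(z)|\le(m+1)d^{-1/8}\le\tfrac14 .
\]
For fixed $z$ this random variable has density at most $\sqrt D\,d^{1/8}$, which gives (A2). Since $D$ is fixed, $g_D\ge1/d$ on $[-1/2,1/2]$, and we have $H\le d^{D/4}$. Applying Lemma~\ref{lem:lower} conditionally on $Z$ gives
\[
\norm{T(v,c)}_\mu^2\ge\frac{d^{-1/4}\norm v^2}{128\,d^{20}}\ge\Lambda^{-2}\norm v^2,
\]
which is (A3). Finally, let $(q,p,b)$ be within distance $1/\Lambda$ of $\omega_i$. As $\norm A\le\sqrt d$, we have for all $z\in S$
\[
|\ip{q,z}+b|\le(m+1)(d^{-1/4}+\Lambda^{-1})<d^{-1/8}-\sqrt d\,\Lambda^{-1}\le\norm{A^\top p}.
\]
By Proposition~\ref{prop:cone} the neuron $(q,p,b)$ is blind. This is (A4).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AH} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Lecture Notes in Mathematics 2044, Springer, 2012.

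\bibitem{BS} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

\bibitem{BF} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{J. Mach. Learn. Res.} 26 (2025).

\bibitem{CJR} P.~Cheridito, A.~Jentzen, and F.~Rossmannek. Non-convergence of stochastic gradient descent in the training of deep neural networks. \emph{J. Complexity} 64 (2021).

\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem{COB} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.

\bibitem{DJR} T.~Do, A.~Jentzen, and A.~Riekert. Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks. Preprint, 2025.

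\bibitem{DZPS} S.~S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.

\bibitem{GGJKK} S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar, and A.~Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. \emph{ICML}, 2020.

\bibitem{HR} C.~R.~Hobby and J.~R.~Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16 (1965), 665--670.

\bibitem{HS} D.~Holzm\"uller and I.~Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem{HJPRS} M.~Hutzenthaler, A.~Jentzen, K.~Pohl, A.~Riekert, and L.~Scarpa. Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions. arXiv:2112.07369, 2021.

\bibitem{JR} A.~Jentzen and A.~Riekert. A proof of convergence for stochastic gradient descent in the training of artificial neural networks with ReLU activation for constant target functions. arXiv:2104.00277, 2021.

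\bibitem{JRpl} A.~Jentzen and A.~Riekert. A proof of convergence for the gradient descent optimization method with random initializations in the training of neural networks with ReLU activation for piecewise linear target functions. \emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem{Loc} \emph{Local attraction to every effective width in shallow ReLU regression}. arXiv:2612.36301, 2026.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{NRZ} F.~Nazarov, D.~Ryabogin, and A.~Zvavitch. On the local equatorial characterization of zonoids and intersection bodies. \emph{Adv. Math.} 217 (2008).

\bibitem{OWSS} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.

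\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\bibitem{SS} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.

\bibitem{Shamir} O.~Shamir. Distribution-specific hardness of learning neural networks. \emph{J. Mach. Learn. Res.} 19 (2018).

\bibitem{Sherstov} A.~A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.} 42 (2013).

\bibitem{SVWX} L.~Song, S.~Vempala, J.~Wilmes, and B.~Xie. On the complexity of learning neural networks. \emph{NeurIPS}, 2017.

\bibitem{VBB} L.~Venturi, A.~S.~Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

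\bibitem{XD} W.~Xu and S.~S.~Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. \emph{COLT}, 2023.

\end{thebibliography}
\end{document}
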